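# One-Sided Uncertainty Principles and the Recovery of Positive Spikes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We bound how far the *positive part* of a real function can be concentrated on a set $T$ when its spectrum lies in a set $W$. Both sets are arbitrary. On the line we obtain a sharp inequality for $|W||T|<2$, its extremal functions, and a stable form whose constant depends only on $|W||T|$. It follows that $L_1$ fitting stably removes nonnegative noise supported on $T$ whenever $|W||T|<1$, and that fitting a low enough quantile does so whenever $|W||T|<2$. Neither number can be increased. For nonnegative sequences of odd prime length, we find exactly how many spikes $l_1$ minimization recovers when the worst symmetric set of frequencies of a given size, including zero, is missing. For noise of arbitrary sign we improve the known threshold but do not find the best one.

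**Key words.** uncertainty principle, Logan's phenomenon, positivity, $L_1$-methods, stable recovery

**AMS subject classifications.** 42A05, 42A38, 94A12

## 1. Introduction

Let $f$ be an integrable function whose Fourier transform vanishes outside a measurable set $W$. Donoho and Stark (1987) showed that a set $T$ carries at most the fraction $|W||T|$ of the $L_1$-norm of $f$. From this they derived Logan's phenomenon for arbitrary bands: $L_1$ fitting removes any integrable noise supported on $T$, provided

$$|W||T|<\tfrac12 . \tag{1.1}$$

Likewise, $l_1$ minimization recovers $N_t$ spikes in a sequence of length $N$, with any $N_w$ frequencies missing, provided

$$2N_tN_w<N. \tag{1.2}$$

Two of their motivating examples, astronomy and spectroscopy, have a feature that these results do not use: the spikes are positive. How much is positivity worth when nothing is known about $W$ and $T$ except their sizes?

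The Dirac comb suggests that it is worth nothing. A comb and its shift by half a period are both nonnegative, and their transforms differ at so few frequencies that (1.2) is essentially sharp for highly composite $N$. We show that on the line, and for prime $N$, positivity allows four times as much as (1.1) and (1.2), and that an interval is then a worst possible band.

The reason is a one-sided uncertainty principle. Write $a^+=\max(a,0)$ and $a^-=(-a)^+$. If $f$ is real and $|W||T|<2$, then

$$\int_{T^c}f^+\ \ge\ \Big(1-\frac{|W||T|}{2}\Big)\int f. \tag{1.3}$$

When $\int f\ge0$, the left side controls the whole function:

$$\|f\|_1\le C\int_{T^c}f^+, \tag{1.4}$$

with $C$ depending only on $|W||T|$. No such bound holds at $|W||T|=2$.

In discrete time, let a nonzero real sequence of odd prime length have nonnegative sum and $N_+$ positive entries. Let $N_w$ count its frequencies, with zero always included. Then

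$$(N_++1)(N_w+1)>2N, \tag{1.5}$$

and the least $N_+$ that this permits is attained for every possible $N_w$.

Much is known when $W$ is an interval. Malykhin and Ryutin (2014) found the sharp threshold for Logan's phenomenon in that case. Abreu and Speckbacher (2026) and Areshidze (2026) identified the optimal sets of concentration, in $L_2$ and in periodic $L_1$ respectively. For arbitrary spectra, the closest results are those of Kolountzakis and Révész (2006) on nonnegative functions and of Ismailov (2023) on the positivity set of a trigonometric polynomial. To our knowledge, (1.3) for functions that change sign, (1.4) and (1.5) are new.

Sections 2 and 3 prove the discrete and continuous principles. Sections 4 and 5 apply them to recovery, and section 6 shows that the thresholds are sharp. Section 7 gives partial results for noise of arbitrary sign. Section 8 describes the sources of the arguments. Appendix A finds all cases of equality in (1.3) when $|T|>0$.

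## 2. The Discrete-Time One-Sided Principle

Let $N$ be an odd prime, and put $\hat x_w=N^{-1/2}\sum_t x_te^{-2\pi iwt/N}$, with indices modulo $N$. A *band* is a set $W$ of residues with $0\in W=-W$. Symmetry is natural here, since for real sequences $\hat x_{-w}$ is the conjugate of $\hat x_w$. Let $B(W)$ be the space of real sequences whose transform vanishes off $W$. Write

$$N_w=|W|=2\ell-1,\qquad K=\Big\lfloor\frac N\ell\Big\rfloor=\Big\lfloor\frac{2N}{N_w+1}\Big\rfloor .$$

**Theorem 1.** *Let $N$ be an odd prime, $W$ a band, and $x\in B(W)$.*

*(a) If $T$ has $N_t\le K$ elements, then*

$$\sum_{t\notin T}x_t^+\ \ge\ \Big(1-\frac{N_t}{K}\Big)\sum_t x_t .$$

*(b) If $x\ne0$ and $\sum_t x_t\ge0$, then $x$ has at least $K$ positive entries. Equivalently, (1.5) holds.*

The proof rests on a packing fact, Lemma 1 below: there is a set $\Lambda$ of $K$ residues, no two distinct members of which differ by an element of $W$. We first show how this gives the theorem.

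Define unit vectors

$$u_t=K^{-1/2}\big(e^{2\pi i\lambda t/N}\big)_{\lambda\in\Lambda}\in\mathbf C^K .$$

Chebotarev's theorem states that every square submatrix of the Fourier matrix of prime order is nonsingular (see Tao, 2005). Hence any $K$ of the $u_t$ are linearly independent.

Each off-diagonal entry of $\sum_t x_tu_tu_t^*$ is a multiple of some $\hat x_w$ with $w\notin W$, and so vanishes. Therefore

$$\sum_t x_tu_tu_t^*=\frac1K\Big(\sum_t x_t\Big)\,\mathrm{Id}.$$

Let $Q$ be the orthogonal projection onto the orthogonal complement of $\{u_t:t\in T\}$. It has rank $K-N_t$. Put $q_t=\|Qu_t\|^2$. Multiplying the last identity by $Q$ and taking traces gives

$$\sum_{t\notin T}q_tx_t=\Big(1-\frac{N_t}K\Big)\sum_t x_t . \tag{2.1}$$

Since $0\le q_t\le1$, this proves (a).

If $N_t<K$, independence also gives $q_t>0$ for every $t\notin T$. For (b), take $T=\{t:x_t>0\}$, which is nonempty, and suppose that $N_t<K$. The left side of (2.1) is at most zero and the right side is at least zero. Thus $x$ vanishes off $T$ and has sum zero, which is impossible. It remains to construct $\Lambda$.

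**Lemma 1.** *There are residues $\lambda_1,\dots,\lambda_K$ with $\lambda_i-\lambda_j\notin W$ whenever $i\ne j$.*

**Proof.** The cases $\ell=1$ and $K=1$ are trivial. Otherwise $1<\ell<N$, so $K\ell<N$ by primality. Choose a set $V$ of $\ell$ residues with $V\cup(-V)=W$. Over the field of $N$ elements, consider

$$R(z_1,\dots,z_K)=\prod_{i\ne j}\ \prod_{v\in V}(z_i-z_j-v).$$

The monomial $\prod_i z_i^{\ell(K-1)}$ has the same total degree as $R$. Its coefficient in $R$ is therefore the constant term of $\prod_{i\ne j}(1-z_j/z_i)^\ell$. By Dyson's identity (see Good, 1970), that constant term is $(K\ell)!/(\ell!)^K$, which is not divisible by $N$.

The Combinatorial Nullstellensatz (Alon, 1999) says that a polynomial over this field takes a nonzero value if it contains a monomial of top degree with all exponents below $N$. Any point where $R\ne0$ supplies the $\lambda_i$. □

## 3. The Continuous-Time One-Sided Principle

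Put $\hat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$. Let $W,T\subset\mathbf R$ have finite measure, with $|W|>0$. Neither set need be bounded. Let $B_1(W)$ be the space of *real* integrable functions whose transform vanishes off $W$.

**Theorem 2.** *Suppose $\theta=|W||T|/2<1$. Every $f\in B_1(W)$ satisfies*

$$\int_{T^c}f^+\ge(1-\theta)\int f \tag{3.1}$$

*and*

$$\|f\|_1\le C(\theta)\Big[\int_{T^c}f^++\Big(\int f\Big)^-\Big]. \tag{3.2}$$

*One may take $C(\theta)=\exp\big(A(1-\theta)^{-2}\big)$, with $A$ an absolute constant.*

**Corollary 1.** *If $f\neq0$ is real and integrable and $\int f\ge0$, then*

$$|\{f>0\}|\cdot|\{\hat f\ne0\}|\ge2 .$$

The corollary follows from (3.2) with $T=\{f>0\}$ and $W=\{\hat f\ne0\}$.

To prove the theorem we wrap $f$ around a circle of random length. After a dilation we may suppose that $|W|=2$, so that $|T|=\theta$. Put

$$I=\int f,\qquad p=\int_{T^c}f^+,\qquad \Omega=\{\omega>0:\hat f(\omega)\ne0\}.$$

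Since $f$ is real, $|\Omega|\le1$. For $\delta>0$, define an integrable function on $\mathbf R/\mathbf Z$ by

$$f_\delta(y)=\frac1\delta\sum_{k\in\mathbf Z}f\Big(\frac{y+k}\delta\Big).$$

Its Fourier coefficients are $\hat f(j\delta)$. So it has mean $I$, and its number of positive frequencies is

$$m(\delta)=\#\{j\ge1:j\delta\in\Omega\}.$$

Let $E_\delta$ be the image of $\delta T$ in $\mathbf R/\mathbf Z$. Let $U_\delta$ be the complement of $T+\delta^{-1}\mathbf Z$ in $\mathbf R$. Then

$$|E_\delta|\le\delta\theta,\qquad \int_{E_\delta^c}f_\delta=\int_{U_\delta}f,\qquad \int_{E_\delta^c}f_\delta^+\le\int_{U_\delta}f^+\le p. \tag{3.3}$$

We need a version of the theorem on the circle, and a way to choose $\delta$.

**Lemma 2.** *Let $F$ be a real trigonometric polynomial on $\mathbf R/\mathbf Z$ with mean $I$ and $m$ positive frequencies. Suppose $(m+1)|E|\le1-\gamma$, where $0<\gamma\le1$, and suppose $\int_{E^c}F^+\le p$. Then*

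$$p\ge\gamma I\qquad\text{and}\qquad \|F\|_1\le\Big(\frac{28}\gamma\Big)^{2m}\Big(\frac{4p}\gamma+2I^-\Big).$$

**Lemma 3.** *Suppose $|\Omega|\le1$, $|T|\le1$ and $0<\eta\le1$. Let $\delta$ have probability density $1/(\delta\log2)$ on $[\eta,2\eta]$. Then*

$$\mathbf E\,[\delta(m(\delta)+1)]\le1+11\eta^{2/3},$$

*and $\Pr(t\notin U_\delta)\le9\eta$ for each $t\notin T$.*

**Proof of Theorem 2.** For each small $\eta$, Lemma 3 provides a $\delta$ with $\delta(m(\delta)+1)\le1+11\eta^{2/3}$. Lemma 2 and (3.3) give

$$p\ge\big(1-\theta(1+11\eta^{2/3})\big)I .$$

Letting $\eta\to0$ proves (3.1).

For (3.2), replace $T$ by $T\cap\{f>0\}$. This leaves $p$ unchanged and preserves (3.3), and now $f^-$ vanishes on $T$. Put

$$\varepsilon=1-\theta,\qquad \eta=(\varepsilon/44)^{3/2},\qquad M=\int f^- .$$

By Lemma 3 and Markov's inequality,

$$\Pr\Big(\delta(m(\delta)+1)>1+\frac\varepsilon2\Big)\le\frac{1+\varepsilon/4}{1+\varepsilon/2}\le1-\frac\varepsilon6,$$

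$$\Pr\Big(\int_{U_\delta^c}f^->\frac M2\Big)\le18\eta<\frac\varepsilon6 .$$

Fix a $\delta$ for which neither event occurs. Then $2m(\delta)\le3/\eta$, and

$$(m(\delta)+1)|E_\delta|\le(1+\varepsilon/2)(1-\varepsilon)\le1-\varepsilon/2 .$$

Using (3.3), and then Lemma 2 with $\gamma=\varepsilon/2$, we obtain

$$\frac M2-p\ \le\ -\int_{U_\delta}f\ \le\ \|f_\delta\|_1\ \le\ \Big(\frac{56}\varepsilon\Big)^{3/\eta}\Big(\frac{8p}\varepsilon+2I^-\Big).$$

Finally, (3.1) gives $\|f\|_1=2M+I\le2M+p/\varepsilon$. So (3.2) holds with the constant $(37/\varepsilon)(56/\varepsilon)^{3/\eta}$, which is at most $\exp(A\varepsilon^{-2})$. □

**Proof of Lemma 2.** The first inequality needs proof only when $I>0$. For a large prime $N$, the samples $x_t=F(t/N)$ have sum $NI$ and belong to a band of $2m+1$ elements. Put $K=\lfloor N/(m+1)\rfloor$ and $h=NI/K$. We claim that

$$\sum_t\min(x_t^+,h)\ge NI .$$

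This is clear if at least $K$ samples exceed $h$. Otherwise it is Theorem 1(a), applied to the set where $x_t>h$. Dividing by $N$ and letting $N\to\infty$ gives

$$I\le\int\min\big(F^+,(m+1)I\big)\le(m+1)|E|\,I+p .$$

Hence $p\ge\gamma I$.

For the second inequality we use Nazarov's form of Turán's lemma (Nazarov, 1994). It says that if $F$ has at most $n$ nonzero coefficients $c_j$, and $Z\subset\mathbf R/\mathbf Z$ has positive measure, then

$$\sum_j|c_j|\le(14/|Z|)^{n-1}\sup_Z|F| .$$

Assume $F\ne0$. Put $b=(\gamma/28)^{2m}\|F\|_1$ and $Z=\{|F|<b\}$. If $m=0$ then $Z$ is empty, and otherwise Nazarov's inequality gives $|Z|\le\gamma/2$.

Now apply the first inequality to $F+b$. Since $(F+b)^+\le2F^++b1_Z$, it yields

$$\gamma(I+b)\le2p+\gamma b/2 .$$

Thus $b\le4p/\gamma+2I^-$, as required. □

**Proof of Lemma 3.** Let $H(y)=\sum_{y/2\le j\le y}1/j$. This vanishes for $0<y<1$, and $H(y)\le\log2+2/y<3$ for $y\ge1$. For $S\subset(0,\infty)$ and $a>0$, a change of variables gives

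$$\int_a^{2a}\sum_{j\ge1}1_S(jv)\,dv=\int_SH(u/a)\,du. \tag{3.4}$$

Taking $S=\Omega$ and $a=\eta$, we find

$$\mathbf E[\delta\, m(\delta)]\le1+3\eta\int_{\Omega\cap[\eta,\infty)}\frac{d\omega}\omega\le1+3\eta\log\Big(1+\frac1\eta\Big)\le1+9\eta^{2/3}.$$

Since $\delta\le2\eta^{2/3}$, the first assertion follows.

The variable $L=1/\delta$ has density at most $3\eta$ on $[1/(2\eta),1/\eta]$. Apply (3.4) to the positive parts of the sets $T-t$ and $t-T$. It shows that the expected number of integers $k\ne0$ with $t+kL\in T$ is at most $3\eta\cdot3|T|\le9\eta$. □

## 4. Recovery of a Positive Spike Train

Let $s$ be a nonnegative sequence, and suppose $\hat s_w$ is observed only for $w$ outside a band $W$. The $l_1$ method minimizes $\|s'\|_1$ over the real sequences $s'$ that agree with these data. The *constrained* $l_1$ method also requires $s'\ge0$. Both are linear programs.

**Theorem 3.** *Let $N$ be an odd prime and $W$ any band. Let $s\ge0$ have at most $N_t$ nonzero entries.*

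*(a) If $N_t(N_w+1)<N$, then $s$ is the unique solution of the $l_1$ method.*

*(b) If $(N_t+1)(N_w+1)\le2N$, then $s$ is the unique solution of the constrained method.*

For example, take $N=1009$ and $N_w=99$. Condition (1.2) allows 5 spikes. The theorem allows 10 and 19 respectively.

**Proof.** Let $s'$ be feasible with $\|s'\|_1\le\|s\|_1$, and put $x=s-s'\in B(W)$.

In case (b), $x$ has nonnegative sum and at most $N_t<K$ positive entries. So $x=0$ by Theorem 1(b).

In case (a) we may assume $N_t\ge1$. The hypothesis gives $2N_t\le K$. Let $T$ be a set of $N_t$ sites containing the support of $s$. From $\|s'\|_1=\sum s'_t+2\sum(s'_t)^-$ we get

$$2\sum_{t\notin T}x_t^+\le\sum_t x_t .$$

In particular $\sum_t x_t\ge0$. By (2.1),

$$\sum_{t\notin T}x_t^+\ \ge\ \sum_{t\notin T}q_tx_t=\Big(1-\frac{N_t}K\Big)\sum_t x_t\ \ge\ \frac12\sum_t x_t\ \ge\ \sum_{t\notin T}x_t^+ ,$$

so equality holds throughout.

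If $2N_t<K$, then $x$ has sum zero and is nonpositive off $T$. Theorem 1(b) gives $x=0$.

Suppose $2N_t=K$. Since $q_t>0$ off $T$, equality forces $q_t=1$ at each $t\notin T$ with $x_t\ne0$. The corresponding $u_t$ lie in the range of $Q$, which has dimension $N_t$, so there are at most $N_t$ of them. Thus $x$ has at most $2N_t$ nonzero entries. But

$$2N_t+N_w=2N_t+2\ell-1\le2N_t\ell+1\le N,$$

so $\hat x$ has at least $2N_t$ zeros. Chebotarev's theorem gives $x=0$. □

## 5. Logan's Phenomenon for Positive Noise

A signal $s\in B_1(W)$ is received as

$$r=s+n+e .$$

The noise $n$ is nonnegative and integrable, and vanishes outside an unknown set $T$. Its size is unrestricted. The error $e$ is any real integrable function.

For $0<\tau<1$, we fit a bandlimited function to $r$ using the quantile loss of Koenker and Bassett (1978):

$$J_\tau(g)=\tau\int g^++(1-\tau)\int g^-=\tau\int g+\int g^- .$$

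The choice $\tau=\frac12$ is the $L_1$ method of Logan (1965).

**Theorem 4.** *In this model, let $\theta=|W||T|/2$. Let $\tilde s\in B_1(W)$ satisfy $J_\tau(r-\tilde s)\le J_\tau(r-s)$, as any minimizer does. If $|W||T|<2(1-\tau)$, then*

$$\|\tilde s-s\|_1\le\frac{2C(\theta)}{\min(\tau,\,1-\theta-\tau)}\,\|e\|_1 .$$

*In particular, $\tilde s=s$ when $e=0$. This exact recovery persists at $|W||T|=2(1-\tau)$, unless $W$ and $T$ are both intervals up to null sets.*

**Proof.** Put $f=\tilde s-s$, $I=\int f$ and $p=\int_{T^c}f^+$. Since $n\ge0$ and $n$ vanishes off $T$,

$$J_\tau(n-f)-J_\tau(n)=\int(f-n)^+-\tau I\ \ge\ p-\tau I. \tag{5.1}$$

The functional $J_\tau$ is 1-Lipschitz on $L_1$, so the left side is at most $2\|e\|_1$. By (3.1), $I^+\le p/(1-\theta)$. Hence

$$2\|e\|_1\ge\Big(1-\frac\tau{1-\theta}\Big)p+\tau I^-\ge\min(\tau,\,1-\theta-\tau)\,(p+I^-).$$

Now (3.2) gives the bound.

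If $\theta=1-\tau$ and $e=0$, then (5.1) forces equality in (3.1). By Theorem 6 in the appendix, either $f=0$ or both sets are intervals. □

## 6. Sharpness

### 6.1 Continuous time

For $0<\theta\le1$, let $W=[-1,1]$, $T=[0,\theta]$, and

$$F_\theta(t)=\frac{\sin\pi t}{t}\cdot\frac{\sin\pi(t-\theta)}{t-\theta}.$$

Each factor is in $L_2$ and has spectrum $[-\frac12,\frac12]$. So $F_\theta\in B_1(W)$, and Parseval's identity shows that its integral is $I=\pi\sin(\pi\theta)/\theta$.

The function is nonnegative on $T$, nonpositive on the other integer translates of $T$, and nonnegative elsewhere. Its transform vanishes at the nonzero integers, so $\sum_kF_\theta(t+k)=I$. Integrating this over $\theta<t<1$ gives

$$\int_{T^c}F_\theta^+=(1-\theta)I .$$

Thus (3.1) is sharp for every $\theta\in(0,1)$. At $\theta=1$ both sides vanish. So (3.2) fails there for every constant, and Corollary 1 is sharp.

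Next take $s=e=0$, $n=F_\theta1_T$ and $f=F_\theta$. The left side of (5.1) equals $(1-\theta-\tau)I$. The false signal $F_\theta$ therefore fits as well as the true one when $\theta=1-\tau$, and strictly better when $1-\tau<\theta<1$. The threshold in Theorem 4 is sharp for every $\tau$.

### 6.2 Discrete time

Take $W=\{-(\ell-1),\dots,\ell-1\}$. We show that each condition in Theorem 3 is necessary for recovering all nonnegative sequences with at most $N_t$ spikes.

For $\ell\ge2$, consider the polynomial of Babenko (1984),

$$G_1(y)=\frac{1+\cos\ell y}{\cos y-\cos(\pi/\ell)} .$$

It has degree $\ell-1$ and vanishes at the $\ell$ odd multiples of $\pi/\ell$, so its mean is zero. On $[-\pi,\pi]$ it is positive exactly when $|y|<\pi/\ell$. Hence $x_t=G_1(2\pi t/N-\pi/\ell)$ lies in $B(W)$, has sum zero, and has exactly $K$ positive entries. This shows that (1.5) is sharp.

The sequences $x^+$ and $x^-$ have the same data and the same norm. So the constrained method fails for $N_t=K$. When $\ell=1$, a positive constant sequence shows both facts.

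For the unconstrained method, use

$$G_2(y)=\frac{\cos\ell y}{\cos y-\cos(\pi/2\ell)} .$$

It has degree $\ell-1$, so it is orthogonal to $\operatorname{sgn}\cos\ell y$. This says that the arc $|y|<\pi/2\ell$ carries exactly half of its $L_1$-norm. Also, $G_2\ge0$ for $|y|\le3\pi/2\ell$.

Let $k$ be the least integer with $2k\ell>N$, and put $\beta=\pi k/N$. Then $\pi/2\ell<\beta\le3\pi/2\ell$. Define $x_t$ to be the integral of $G_2$ over

$$[-\beta+2\pi t/N,\ -\beta+2\pi(t+1)/N].$$

Then $x\in B(W)$. It is nonnegative on $T=\{0,\dots,k-1\}$, and more than half of its norm lies there. So $s=x1_T$ has the same data as $-x1_{T^c}$, which has smaller norm. Since $N$ is odd, $k$ is the first value of $N_t$ excluded by Theorem 3(a).

### 6.3 Composite length

Primality cannot be dropped. Let $N=2kL$, and let $x$ alternate between $1$ and $-1$ on the multiples of $L$ and vanish elsewhere. Its transform has $L$ nonzero entries, so $N_w=L+1$ once zero is included. The combs $x^+$ and $x^-$ have $N_t=k$ spikes, the same data and the same norm. Here $2N_tN_w=N(1+1/L)$, which is barely outside (1.2).

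## 7. Noise of Arbitrary Sign

For noise of arbitrary sign or phase, $L_1$ recovery is exact if $T$ carries less than half the norm of every nonzero function with spectrum in $W$ (Donoho and Stark, 1987, section 6.2). We have not found the sharp threshold for this property, but we can narrow it.

Let $\kappa$ be the supremum of $\|g*g\|_2^2$ over functions $g$ of unit $L_2$-norm supported in $[0,1]$. Garsia, Rodemich and Rumsey (1969) computed $\kappa=0.68698\ldots$.

**Theorem 5.** *Let $f\neq0$ be a complex integrable function whose transform vanishes off $W$.*

*(a) If $\int_T|f|\ge\frac12\|f\|_1$, then $|W||T|\ge(2\sqrt3-3)/\kappa=0.675\ldots$.*

*(b) If $\int_T|f|>\frac12\|f\|_1$ and $T$ lies in an interval of length $2|T|$, then $|W||T|\ge1$.*

**Proof.** (a) The Riesz rearrangement inequality and a dilation give

$$\|f\|_4^4=\|\hat f*\hat f\|_2^2\le\kappa|W|\,\|f\|_2^4 .$$

Shrink $T$ and rescale $f$ so that $\int_T|f|=\int_{T^c}|f|=1$. Put $a=\int_T|f|^2$ and $b=\int_{T^c}|f|^2$. Hölder's inequality gives $a\ge1/|T|$ and $a^3+b^3\le\|f\|_4^4$. Therefore

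$$\kappa|W|\ge\frac{a^3+b^3}{(a+b)^2}=(a+b)+\frac{3a^2}{a+b}-3a\ge(2\sqrt3-3)a\ge\frac{2\sqrt3-3}{|T|}.$$

(b) Suppose $|W||T|<1$, and choose $L$ with $2|T|<L<2/|W|$. On average over $\xi\in[0,1/L]$, the progression $\xi+L^{-1}\mathbf Z$ meets $W$ in $L|W|<2$ points. Fix a $\xi$ for which it meets $W$ at most once. The $L$-periodic function

$$\sum_kf(t+kL)e^{-2\pi i\xi(t+kL)}$$

then has at most one frequency, so its modulus is a constant $c\geq0$.

Put $S=T+L\mathbf Z$. These translates of $T$ are disjoint, so the triangle inequality gives

$$c|T|\ge\int_T|f|-\int_{S\setminus T}|f|,\qquad c(L-|T|)\le\int_{S^c}|f| .$$

Since $|T|<L-|T|$, it follows that $\int_T|f|\le\int_{T^c}|f|$, a contradiction. □

Together with section 6.1, this places the best constant in (1.1) between $0.675$ and $1$. Theorems 4 and 5(b) suggest

**Conjecture 1.** *Logan's phenomenon holds for noise of arbitrary sign whenever $|W||T|<1$.*

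## 8. Discussion

**a.** Kolountzakis and Révész (2006) used sets whose differences avoid $W$ to study Turán's problem. They showed that on the line, an interval is extremal among sets of given measure. For nonnegative $f$ this amounts to $\|f\|_\infty\le\frac12|W|\int f$, which implies (3.1) for such $f$. Recovery needs functions that change sign, because the principle is applied to the difference of two signals.

**b.** Babenko (1984) found the least measure of the positivity set of a mean-zero trigonometric polynomial of given degree. Ismailov (2023) treated arbitrary frequencies by applying Cvetković's inertia bound to circulant graphs. His theorem, combined with a greedy packing, gives the periodic analog of Corollary 1.

The trace identity (2.1) replaces that count of signs by an inequality between masses, in the spirit of Hoffman's eigenvalue bound for graphs. The weight $q_t$ is the null spectrum of the MUSIC algorithm (Schmidt, 1986), formed on the set $\Lambda$. The sign uncertainty principles of Gonçalves, Oliveira e Silva and Ramos (2020) are related, but impose sign conditions on both $f$ and $\hat f$.

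**c.** The use of Dyson's identity with the Combinatorial Nullstellensatz comes from Hou and Sun (2002) and Karasev and Petrov (2012). We claim no novelty for Lemma 1. Its role is to reach $K\approx2N/N_w$, where the naive greedy bound on a cycle is only $N/N_w$.

**d.** Random periodization followed by Turán's lemma is the method of Nazarov (1994). His uncertainty principle controls $f$ by its absolute value off $T$, for all finite $|W||T|$. Inequality (3.2) uses only the positive values off $T$ and the integral of $f$, and in return it has a threshold. Our constant $C(\theta)$ is very large, and we do not know its true growth as $\theta\to1$. We have not proved a discrete analog of (3.2) that is uniform in $N$.

**e.** Positivity is known to help for consecutive observed frequencies and for random measurements (Donoho and Tanner, 2005). Theorem 3 concerns every band of a given size. Iosevich and Mayeli (2023) improve (1.2) for bands that satisfy restriction estimates. The fourth-moment argument in Theorem 5(a) is of that kind.

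## 9. Conclusion

For positive spikes, recovery with an arbitrary band has exact thresholds, and an interval is a worst case. On the line, the threshold for $|W||T|$ is $1$ for the $L_1$ method and $2(1-\tau)$ for the quantile method, and recovery is uniformly stable when $|W||T|$ is fixed below it. For odd prime length, the conditions are $N_t(N_w+1)<N$ without the positivity constraint and $(N_t+1)(N_w+1)\le2N$ with it. The sharp threshold for spikes of both signs remains open.

## Appendix A: Extremal Functions of the Continuous-Time Principle

**Theorem 6.** *Let $0<\theta<1$, and let a nonzero $f\in B_1(W)$ give equality in (3.1). After a dilation and a translation of time, $f$ is a positive multiple of $F_\theta$, and $W=[-1,1]$ and $T=[0,\theta]$ up to null sets.*

**Proof.** We use the normalization and notation of section 3, so that $p=(1-\theta)I$. By (3.2), $I>0$. Hence $\Omega$ contains an interval $(0,\omega_0)$. Applying (3.1) with $\{\hat f\ne0\}$ in place of $W$ shows that $|\Omega|=1$.

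*The band is an interval.* For every $\delta>0$ we have $\delta(m(\delta)+1)\ge1$, since otherwise Lemma 2 and (3.3) would give $p>(1-\theta)I$. Thus

$$m(\delta)\ge\lceil1/\delta\rceil-1=\#\{j\ge1:j\delta<1\}.$$

Let $\psi$ be the even function that equals $1_\Omega-1_{(0,1)}$ on $[0,\infty)$. It is integrable, has integral zero, and vanishes near the origin. We have just shown that

$$D(\delta)=\sum_{j\ge1}\psi(j\delta)\ge0\qquad\text{for all }\delta>0 .$$

Choose a nonzero smooth $\varphi\ge0$ with compact support in $(1,2)$, and put

$$\Psi(\omega)=\int\varphi(v)\psi(v\omega)\,dv .$$

For $\omega>0$, substitute $u=v\omega$ and differentiate. This gives $\Psi^{(k)}(\omega)=\omega^{-k}\int\varphi_k(v)\psi(v\omega)\,dv$, with each $\varphi_k$ smooth and supported in $(1,2)$. So $\Psi$ is smooth and even, vanishes near zero, and has integral zero. All of its derivatives are integrable, so $\hat\Psi$ decreases rapidly.

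For $L>0$, Poisson summation gives

$$\int\varphi(v)D(v/L)\,dv=\sum_{j\ge1}\Psi(j/L)=L\sum_{k\ge1}\hat\Psi(kL).$$

Multiply by $L$ and integrate over $L>0$. The left side is nonnegative and the right side converges absolutely, so

$$\int\varphi(v)v^2dv\int_0^\infty\frac{D(\delta)}{\delta^3}\,d\delta=\sum_{k\ge1}\frac1{k^3}\int_0^\infty y^2\hat\Psi(y)\,dy .$$

The last integral is a multiple of $\Psi''(0)$, which is zero. Hence $D=0$ almost everywhere.

For $\delta>1$ we have $D(\delta)\ge1_\Omega(\delta)$. Therefore $\Omega=(0,1)$ and $W=[-1,1]$, up to null sets.

*The function is $F_\theta$.* Now $f$ is entire, and $\hat f(\pm1)=0$ by continuity. Thus $\sum_kf(t+k)=I$. Taking $\delta=1$ in (3.3),

$$p\ge\int_{U_1}f^+\ge\int_{U_1}f=(1-|E_1|)I\ge(1-\theta)I ,$$

and all of these are equalities.

Put $S=T+\mathbf Z$, and ignore null sets. The equalities say that the integer translates of $T$ are disjoint, that $f<0$ on $S\setminus T$, and that $f>0$ off $S$. Since $\sum_kf(t+k)=I$, it follows that $f\ge I$ on $T$. Also

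$$S=\{t:\min(f(t),f(t+1))<0\},$$

which is a locally finite union of intervals.

Take a maximal interval in $S$. On each of its integer translates, the continuous function $f$ omits the values in $(0,I)$. So each translate lies in $T$ or misses $T$. Exactly one lies in $T$. Call it $(a,b)$, where $0<b-a<1$. Then $f$ changes sign, and so vanishes, at $a+k$ and $b+k$ for every integer $k\ne0$.

These zeros and the integral $I$ determine $f$. Indeed, for $c=a$ and $c=b$,

$$f(c+k)=\int_0^1\big[\hat f(\omega)+e^{-2\pi ic}\hat f(\omega-1)\big]e^{2\pi ic\omega}\,e^{2\pi ik\omega}\,d\omega .$$

The continuous function multiplying $e^{2\pi ik\omega}$ must therefore be constant on $[0,1]$. Its value at $\omega=0$ is $I$. Since $e^{-2\pi ia}\ne e^{-2\pi ib}$, we have two independent linear equations for $\hat f(\omega)$ and $\hat f(\omega-1)$.

A positive multiple of $F_{b-a}(t-a)$ has the same band, vanishes at the same points $a+k$ and $b+k$, and has the same integral. So it equals $f$. Its sign pattern gives $S=(a,b)+\mathbf Z$. Hence $T=(a,b)$ and $b-a=\theta$. □
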